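# A Short Proof of the Convergence Bound for Federated Learning with Hierarchical Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**—FedCH is a federated learning mechanism that aggregates models synchronously within clusters and asynchronously across them. Its main theorem, due to Wang *et al.*, bounds the expected error after $T$ epochs for a smooth, strongly convex loss under two uniform bounds on gradient moments. We prove that theorem, with its exact constants, by one chain of three inequalities. The same chain shows that the published hypotheses cannot all hold. We therefore also prove the bound, with a smaller additive term, under weaker hypotheses that can be met. For any fixed update schedule, it suffices to bound the mean squared gradient error along the run and the mean squared gradient at either the first or the last global model. This proof is one short induction and needs no bound on staleness. A one-dimensional example shows that the gradient bound cannot simply be dropped.

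**Index Terms**—*Hierarchical Federated Learning, Asynchronous Aggregation, Staleness, Convergence Analysis.*

## 1 Introduction

Federated learning (FL) trains one model on data held by many clients. Synchronous training must wait for the slowest client, while asynchronous training must absorb outdated models. FedCH [1], [2] combines the two. It splits $N$ clients into $\mathcal K$ clusters, synchronizes each cluster internally, and lets the clusters report to the parameter server (PS) independently.

The main theoretical result of [1] is its Theorem 1, which has the form

$$\mathbb E[F(w^T)-F(w^*)]\le \rho^T\Delta+(1-\rho^T)B .$$

Here $\Delta$ is the initial error, $\rho<1$ depends on $\mathcal K$ but not on staleness, and $B$ is built from a bound $Q_1$ on the squared gradient error and a bound $Q_2$ on the squared gradient. A proof appears to face three difficulties. 1) *Accumulated noise.* Every local step adds an error. 2) *Stale models.* A cluster may start from an arbitrarily old global model. 3) *Discounted weights.* A stale model can receive much less weight than the one used to define $\rho$.

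All three disappear once we observe that the bound $Q_2$ already places the error below $B$. It is then natural to track the *slack*, the amount by which the expected error lies below $B$. The theorem says that the slack shrinks no faster than $\rho^T$, and neither older models nor smaller weights hurt such an estimate. Throughout, the loss is $\beta$-smooth and $\mu$-strongly convex, and the step size is below $1/\beta$. We make three contributions.

1) We prove the theorem of [1] as stated, with no recursion (Theorem 1). The argument also shows that its hypotheses are inconsistent.

2) We give a short proof that does not depend on this inconsistency (Theorem 2). For any fixed schedule, it uses $Q_1$ only along the run and $Q_2$ only at $w^0$ or at $w^T$. It needs no lower bound on $\Delta$, and it lowers $B$ to $\max\{Q_1,Q_2\}/(2\mu)$.

3) We show that the inequality can fail without the bound $Q_2$ (Section 5.2). In that setting, for bounded staleness and weights bounded away from zero, a standard argument gives a slower valid rate (Theorem 3).

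Section 2 discusses earlier analyses, and Section 3 fixes the model and assumptions. Section 4 contains the proofs, Section 5 tests the hypotheses on quadratic losses, and Section 6 concludes.

## 2 Related Work

### 2.1 Asynchronous and Hierarchical Federated Learning

The server update of FedCH comes from FedAsync, by Xie *et al.* [3]. As we recall it, an early version of [3] gave a strongly convex bound of the same shape and used the gradient bound to control the stale term. The revised version, which is the one we consulted, proves a stationarity bound for weakly convex losses.

The proof in [1] first unrolls $H$ local steps and estimates a geometric sum (its Eq. (11)). It then applies convexity to the two aggregations (its Eq. (12)). It refers to [3], [4] for part of the argument, and the passage from these two estimates to the bound after $T$ epochs is not written out. We are not aware of a later proof of this bound.

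Ma *et al.* [5] analyze a related grouped mechanism through a lemma on delayed recursions, of a type used earlier by Feyzmahdavian *et al.* [6]. That method gives a factor depending on the maximum staleness, so it does not yield the factor $\rho$.

### 2.2 Gradient Bounds and Inexact Gradient Descent

Our two analytic ingredients are known. Nguyen *et al.* [7, Section 1] observe that strong convexity and a uniform second-moment bound force a uniform bound on the error, and hence contradict each other. Eq. (7) below applies their observation. Friedlander and Schmidt [8, Lemma 2.1] give the one-step estimate in Eq. (9), for step size $1/\beta$. Both rest on the inequality of Polyak [9] in Eq. (4). We derive all of these facts in place.

What we add is the observation that the argument of [7] already yields the whole theorem of [1], together with the slack induction that preserves the bound under consistent hypotheses.

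## 3 Preliminaries

TABLE 1: Notation.

| Symbol | Meaning |
|---|---|
| $N$, $\mathcal K$ | numbers of clients and clusters, $1\le\mathcal K\le N$ |
| $H$, $T$ | local steps per report and number of epochs, both at least 1 |
| $\eta$ | step size, $\eta>0$ |
| $G(w)$ | the error $F(w)-F(w^*)$ |
| $\Delta$ | the error $G(w^0)$ of the given initial model |
| $\alpha$ | $1-(\mathcal K-1)/N$ |
| $q$ | $(1-\eta\mu)^H$ |
| $\rho$ | $1-\alpha(1-q)=\frac{\mathcal K-1}{N}+\alpha(1-\eta\mu)^H$ |
| $B$ | $(Q_1+Q_2)/(2\eta\mu^2)$ |

### 3.1 Gradient Descent-based FL

Client $i$ holds a finite dataset $D_i$, and sample $j$ has a differentiable loss $f(w;j)$, where $w\in\mathbb R^d$. The global loss is the average over all samples,

$$F(w)=\frac{1}{\sum_i|D_i|}\sum_{i=1}^N\sum_{j\in D_i}f(w;j).\tag{1}$$

### 3.2 Training Process of FedCH

In epoch $t$, one cluster reports a model that it trained from an earlier global model $w^{t-\tau_t}$, where $1\le\tau_t\le t$.

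**Local Updates.** Each client $i$ of this cluster starts at $w^{t-\tau_t}$ and takes $H$ steps $x\mapsto x-\eta g$, where $g$ is a gradient at $x$ computed from its own data. Call the result $x_i^t$.

**Cluster Aggregation.** The cluster forms $\sum_i p_ix_i^t$. The weights $p_i$ are proportional to $|D_i|$ and sum to one over the cluster.

**Global Aggregation.** The PS sets

$$w^t=(1-\alpha_t)w^{t-1}+\alpha_t\sum_i p_ix_i^t .\tag{2}$$

In [1], the weight $\alpha_t$ is $\alpha$ for staleness $\tau\le a$ and $\alpha\tau^{-b}$ otherwise, where $a>0$ and $b\ge0$. We allow any weights with $0\le\alpha_t\le\alpha$. The sequence of reporting clusters, delays $\tau_t$ and weights $\alpha_t$ is called the *schedule*.

### 3.3 Assumptions

**Assumption 1.** The loss $F$ has a minimizer $w^*$, and there are $\mu,\beta>0$ such that, for all $x,y$,

$$\frac\mu2\|y-x\|^2\le F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\frac\beta2\|y-x\|^2 .\tag{3}$$

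Positivity of $\mu$ is needed for $B$ to be defined. Eq. (3) gives $\mu\le\beta$. Thus $\eta<1/\beta$ implies that $\eta\mu$, $q$ and $\rho$ all lie in $(0,1)$. Taking $y=w^*$ in the left inequality and completing the square gives

$$G(x)\le\langle\nabla F(x),x-w^*\rangle-\frac\mu2\|x-w^*\|^2\le\frac{\|\nabla F(x)\|^2}{2\mu}.\tag{4}$$

**Assumption 2** (Definition 1 of [1]). For every $w\in\mathbb R^d$ and every client $i$, with $j$ drawn uniformly from $D_i$,

$$\mathbb E\|\nabla f(w;j)-\nabla F(w)\|^2\le Q_1,\qquad \mathbb E\|\nabla f(w;j)\|^2\le Q_2 .$$

This also covers the stronger reading in which the two bounds hold for each sample separately.

## 4 Convergence Analysis

### 4.1 The Bound as Published

**Theorem 1** (Theorem 1 of [1]). *Let Assumptions 1 and 2 hold. If 1) $\eta<1/\beta$ and 2) $\Delta>B$, then*

$$\mathbb E[F(w^T)-F(w^*)]\le\rho^T\Delta+(1-\rho^T)B,\tag{5}$$

*where*

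$$\rho=\frac{\mathcal K-1}{N}+\alpha(1-\eta\mu)^H,\qquad B=\frac{Q_1+Q_2}{2\eta\mu^2}.\tag{6}$$

*Proof:* By Eq. (1), $\nabla F(w)$ is an average of sample gradients, so Jensen's inequality gives $\|\nabla F(w)\|^2\le Q_2$. By Eq. (4) and $\eta\mu<1$,

$$G(w)\le\frac{\|\nabla F(w)\|^2}{2\mu}\le\frac{Q_2}{2\mu}\le B.\tag{7}$$

Taking $w=w^T$ shows that the left side of Eq. (5) is at most $B$. The right side is at least $B$, because $\Delta>B$. □

This proves the published statement for every schedule, random or not. It also exposes two defects in that statement. First, Eq. (7) at $w=w^0$ contradicts condition 2). Second, as in [7], Eq. (7) cannot hold on all of $\mathbb R^d$, since $G$ is unbounded. Read literally, Theorem 1 is therefore vacuous. We next prove the inequality under hypotheses that actual runs satisfy.

### 4.2 The Bound under Consistent Hypotheses

**Assumption 3.** The schedule is fixed, and:

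1) every local step $x\mapsto x-\eta g$ contributing to $w^1,\dots,w^T$ satisfies $\mathbb E\|g-\nabla F(x)\|^2\le Q_1$;

2) either $\|\nabla F(w^0)\|^2\le Q_2$ or $\mathbb E\|\nabla F(w^T)\|^2\le Q_2$.

For a fixed schedule with freshly drawn samples, Assumption 2 gives part 1) by conditioning on $x$, and part 2) by Jensen's inequality. The gradients may be biased, so non-IID data are allowed. Part 2) can always be met by choosing $Q_2=\|\nabla F(w^0)\|^2$.

**Theorem 2.** *Let Assumptions 1 and 3 hold, and let $\eta<1/\beta$. Then, for every $L\ge\max\{Q_1,Q_2\}/(2\mu)$,*

$$\mathbb E[F(w^T)-F(w^*)]\le\rho^T\Delta+(1-\rho^T)L.\tag{8}$$

*In particular, $L=B$ gives Eq. (5), whether or not $\Delta>B$.*

*Proof:* If $\Delta>L$, then Eq. (4) excludes $\|\nabla F(w^0)\|^2\le Q_2$. Hence $\mathbb E\|\nabla F(w^T)\|^2\le Q_2$, and Eq. (4) gives $\mathbb EG(w^T)\le L$, which implies Eq. (8).

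Now let $\Delta\le L$. Define the slack of a random model $x$ by $S(x)=L-\mathbb EG(x)$. Then $S(w^0)\ge0$, and Eq. (8) says that $S(w^T)\ge\rho^TS(w^0)$.

For one local step, smoothness with $\eta\beta<1$, followed by Eq. (4), gives

$$\begin{aligned}
G(x-\eta g)&\le G(x)-\eta\langle\nabla F(x),g\rangle+\tfrac\eta2\|g\|^2\\
&=G(x)-\tfrac\eta2\|\nabla F(x)\|^2+\tfrac\eta2\|g-\nabla F(x)\|^2\\
&\le(1-\eta\mu)G(x)+\tfrac\eta2\|g-\nabla F(x)\|^2 .
\end{aligned}\tag{9}$$

The last term has expectation at most $\eta Q_1/2\le\eta\mu L$, so $S(x-\eta g)\ge(1-\eta\mu)S(x)$. After $H$ steps, $S(x_i^t)\ge qS(w^{t-\tau_t})$. Since $G$ is convex, Eq. (2) gives

$$S(w^t)\ge(1-\alpha_t)S(w^{t-1})+\alpha_tq\,S(w^{t-\tau_t}).\tag{10}$$

Suppose that $S(w^s)\ge\rho^sS(w^0)$ for all $s<t$, as is trivially true for $t=1$. Both slacks on the right of Eq. (10) are then at least $\rho^{t-1}S(w^0)\ge0$. Using $\alpha_t\le\alpha$,

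$$S(w^t)\ge[1-\alpha_t(1-q)]\,\rho^{t-1}S(w^0)\ge\rho^tS(w^0).$$

This completes the induction. □

Compared with the route in [1], there is no geometric sum of noise terms and no staleness error to estimate. The two aggregations are handled by a single use of convexity. A random schedule is covered by conditioning on it, provided that Assumption 3 holds conditionally, since the right side of Eq. (8) does not depend on the schedule.

The proof also shows how the bound should be read. When the gradient bound holds at $w^0$, we have $\Delta\le L$, so the right side of Eq. (8) is nondecreasing in $T$. It then limits how quickly noise can raise the error, and does not assert that the error falls.

### 4.3 Extension to Unbounded Gradients

The following result is not needed for Theorems 1 and 2. It shows that Eq. (10) also gives a decreasing bound without $Q_2$, by the delayed-recursion argument of [5], [6].

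**Theorem 3.** *Let Assumption 1 and part 1) of Assumption 3 hold for a fixed schedule, with $\eta<1/\beta$ and $\Delta\ge Q_1/(2\mu)$. Suppose that $\tau_t\le\tau_{\max}$ and $\alpha_t\ge\alpha_{\min}>0$ for all $t$. Put $\theta=[1-\alpha_{\min}(1-q)]^{1/\tau_{\max}}$. Then*

$$\mathbb E[F(w^T)-F(w^*)]\le\theta^T\Delta+(1-\theta^T)\frac{Q_1}{2\mu}.\tag{11}$$

*Proof:* Take $L=Q_1/(2\mu)$, so that $S(w^0)\le0$. Eq. (10) remains valid, because the only property of $L$ used in deriving it was $Q_1\le2\mu L$. Suppose that $S(w^s)\ge\theta^sS(w^0)$ for all $s<t$. Both slacks on the right of Eq. (10) are then at least $\theta^{t-\tau_{\max}}S(w^0)$, which is nonpositive. Their coefficients sum to at most $\theta^{\tau_{\max}}$. Hence $S(w^t)\ge\theta^tS(w^0)$, and $t=T$ gives Eq. (11). □

## 5 Evaluation on Quadratic Losses

Let $f(w;j)=\frac12\|w-c_j\|^2$, and let $\bar c$ be the mean of all the $c_j$. Then $\mu=\beta=1$ and $w^*=\bar c$. All calculations below are exact.

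### 5.1 Consistency of the Hypotheses

We have $\nabla f(w;j)-\nabla F(w)=\bar c-c_j$. Thus Assumption 3 holds with $Q_1=\max_j\|c_j-\bar c\|^2$ and $Q_2=\|w^0-\bar c\|^2$. This is true for every initial model, every division of the data and every fixed schedule.

Assumption 3 is also compatible with condition 2) of Theorem 1. Take $d=1$, all $c_j=0$, $\mathcal K=H=1$, $\alpha_t=1$, $\eta=1/2$, $w^0=4$ and $T=2$. The final model equals $1$, so we may take $Q_1=0$ and $Q_2=1$. Then $\Delta=8>1=B$.

### 5.2 Effect of Removing the Gradient Bound

Take $d=1$, all $c_j=0$, $N=10$, $\mathcal K=5$, $H=1$ and $\eta=1/2$. Then $Q_1=0$ and $\rho=0.7$. Let all five clusters start from $w^0$ and report once each in the first five epochs.

Every report equals $w^0/2$. Whatever the weights, $w^5$ is a convex combination of $w^0$ and $w^0/2$, so $G(w^5)\ge\Delta/4$. On the other hand, $\rho^5<0.17$. For any constant $L\ge0$ and any initial model with $\Delta>13L$,

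$$\rho^5\Delta+(1-\rho^5)L<0.17\Delta+\frac{\Delta}{13}<\frac\Delta4\le G(w^5).$$

Thus part 2) of Assumption 3 cannot be deleted from Theorem 2. No choice of $L$ independent of the initial model repairs the inequality, even with exact gradients.

## 6 Conclusion

The published convergence bound of FedCH follows from one chain of inequalities, which also shows that its hypotheses are inconsistent. For smooth, strongly convex losses, step size below $1/\beta$ and any fixed schedule, the same bound holds when the gradient error is bounded along the run and the gradient is bounded at one endpoint. The proof uses one descent estimate, convexity and an induction on the slack. Without the gradient bound the staleness-free factor $\rho$ can fail, and Theorem 3 gives a replacement for bounded staleness and weights bounded away from zero.

## References

[1] Z. Wang, H. Xu, J. Liu, Y. Xu, H. Huang, and Y. Zhao, "Accelerating federated learning with cluster construction and hierarchical aggregation," *IEEE Transactions on Mobile Computing*, 2023.

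[2] Z. Wang, H. Xu, J. Liu, H. Huang, C. Qiao, and Y. Zhao, "Resource-efficient federated learning with hierarchical aggregation in edge computing," in *IEEE INFOCOM*, 2021.

[3] C. Xie, O. Koyejo, and I. Gupta, "Asynchronous federated optimization," arXiv:1903.03934, 2019.

[4] S. Wang, T. Tuor, T. Salonidis, K. K. Leung, C. Makaya, T. He, and K. Chan, "When edge meets learning: Adaptive control for resource-constrained distributed machine learning," in *IEEE INFOCOM*, 2018, pp. 63–71.

[5] Q. Ma, J. Zhou, X. Hou, J. Liu, H. Xu, J. Miao, and Q. Jia, "Air-FedGA: A grouping asynchronous federated learning mechanism exploiting over-the-air computation," in *IEEE IPDPS*, 2025, arXiv:2507.05704.

[6] H. R. Feyzmahdavian, A. Aytekin, and M. Johansson, "A delayed proximal gradient method with linear convergence rate," in *IEEE International Workshop on Machine Learning for Signal Processing*, 2014.

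[7] L. M. Nguyen, P. H. Nguyen, M. van Dijk, P. Richtárik, K. Scheinberg, and M. Takáč, "SGD and Hogwild! Convergence without the bounded gradients assumption," in *ICML*, 2018, arXiv:1802.03801.

[8] M. P. Friedlander and M. Schmidt, "Hybrid deterministic-stochastic methods for data fitting," *SIAM Journal on Scientific Computing*, 2012, arXiv:1104.2373.

[9] B. T. Polyak, "Gradient methods for the minimisation of functionals," *USSR Computational Mathematics and Mathematical Physics*, vol. 3, no. 4, pp. 864–878, 1963.
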